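# The Price of Convex Negative Sampling in Knowledge Base Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge base (KB) embeddings are usually trained with nonconvex losses. The recent BoxLitE model is convex, but it has no negative sampling for role assertions. We study what adding it would cost, for every geometry and every relation. We consider models with one convex loss for the truth and one for the falsity of each role assertion. The two losses sum to at least one and do not depend on the data. Let $\Delta$ be the number of pairs on which a relation over $n$ individuals differs from the nearest *popularity relation*, one of the form $f(a)+g(b)>0$. We prove that if a model has $D$ parameters and $D+n\le \Delta/\mathrm{polylog}(n)$, then for almost all namings of the individuals its optimal loss, summed over all pairs, is at least $\Delta/\mathrm{polylog}(n)$. No bound on norms, precision or running time is assumed. For a relation with $m\ge n$ facts and degrees at most $\sqrt m/2$, fitting all namings takes $m$ parameters, up to logarithmic factors and an additive $n$. This holds even if the relation has a one-dimensional box embedding. The same bound applies to enforcing role disjointness by convex constraints.

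## 1 Introduction

Knowledge base (KB) embeddings represent individuals by vectors, and concepts and roles by regions. They are trained to accept the facts of the ABox and to reject corrupted facts. The second task, *negative sampling*, keeps a role from simply containing every pair.

Lourenço et al. (2026) recently asked how much can be achieved when the whole training problem is convex. Their model BoxLitE embeds DL-Lite$^{\mathcal H}$ KBs by second-order cone programming. They list negative sampling as the first source of nonconvexity in earlier work, and they make it convex for concept assertions by means of complement boxes. They have no convex complement for roles, and they note that this puts BoxLitE at a disadvantage against the nonconvex BoxE (Abboud et al. 2020).

One might hope that another geometry removes this limitation. Gutiérrez-Basulto and Schockaert (2018) observed that convex regions over concatenated vectors cannot always model two disjoint roles. Their obstruction disappears once the losses may depend on the identities of the individuals, for instance through reserved dimensions or random keys. With one parameter per pair, a convex model fits every relation. The question is therefore which relations a convex model can *compress*.

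In this paper, we show that these are essentially only the relations explained by one popularity score per head and one per tail. Throughout, losses are attached to single assertions and are fixed before the data are seen. In detail,

- we prove, for **every relation**, a lower bound on the optimal convex loss in terms of its distance to the popularity relations (Theorem 1);
- for regular bipartite relations with many more facts than parameters, we show that the negative sampling objective is on average **asymptotically no better than that of a constant model** (Theorem 2);
- we give **upper bounds**, which are nearly tight for relations without very large degrees, and we characterize when a polynomial saving over $n^2$ parameters is possible (Theorem 3 and Corollary 1);
- we derive consequences for **role disjointness** and for **link predictors** with convex decision sets that ignore names (Corollaries 2 and 3).

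**Main Contribution.** The main result is Theorem 1. Already its zero-loss case is beyond the two classical tools. That case concerns the dimension needed to represent a family of sets by halfspaces, also called sign-rank (Ben-David, Eiron, and Simon 2002). Our family consists of the at most $n!$ namings of one relation, viewed as sets of pairs. Its VC dimension is at most $\log_2 n!$, and Forster's (2002) spectral bound is at most $n$. Neither excludes logarithmically many parameters per individual, whereas our bound reaches $n/\mathrm{polylog}(n)$ per individual.

Hatami et al. (2022) study the limits of the classical methods, and Frick, Hosseini, and Vasileuski (2026) develop a topological one. Kamath, Montasser, and Srebro (2020) prove dimension bounds for approximation under the squared loss. Bhattacharjee and Dasgupta (2020) study the sign-rank of a single adjacency matrix, which governs nonconvex bilinear embeddings. We know of no earlier bound of our kind for the namings of an arbitrary relation.

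**Organization.** Section 2 fixes the setting. Section 3 presents the lower bounds, and Section 4 the upper bounds and consequences. Section 5 discusses their scope and Section 6 concludes. The appendix contains the full proofs.

## 2 Basic Definitions: Convex Models

Let $\mathsf{N_I}=\{1,\dots,n\}$, with $n\ge 3$, be the set of individual names. We consider one role at a time. Its facts form a *relation* $G\subseteq \mathsf{N_I}^2$, which we identify with the matrix having $G(e)=+1$ for $e\in G$ and $G(e)=-1$ otherwise. A *line* is a row or a column. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\tilde\Theta$ hides powers of $\log n$.

**Definition 1.** A *convex model with $D\ge1$ parameters* consists of a nonempty convex set $Z\subseteq\mathbb R^D$ and, for each $e\in\mathsf{N_I}^2$, convex functions $\ell^+_e,\ell^-_e:Z\to[0,\infty)$ such that
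$$\ell^+_e(z)+\ell^-_e(z)\ge 1\qquad\text{for all } z\in Z. \tag{1}$$
Its *loss* on $G$ is $L_G(z)=\sum_e \ell_e^{G(e)}(z)$. The model *fits* $G$ if $L_G(z)=0$ for some $z\in Z$.

**Convex Model Intuition.** The vector $z$ lists all trainable parameters, and $Z$ expresses hard constraints such as those coming from a TBox. For a fixed signature of concepts and roles, a $d$-dimensional box embedding has $D=O(nd)$. Condition (1) says that an assertion cannot be accepted and rejected at no cost, and it fixes the unit of loss. The logistic pair used by Sun et al. (2019) satisfies (1), although it is not convex in their parameters. Any affine score $x_e(z)$ gives a convex model through the *hinge losses*
$$\ell^\pm_e=\max(0,\tfrac12\mp x_e).$$
The losses may differ arbitrarily from pair to pair.

A model tailored to one relation needs no parameters, so we let the names of the individuals vary. For a permutation $\pi$ of $\mathsf{N_I}$ and $e=(a,b)$, write $\pi e=(\pi a,\pi b)$. The relations $G^\pi$ given by $G^\pi(e)=G(\pi e)$ are the *namings* of $G$.

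**Definition 2.** $\mathsf{cp}(G)$ is the least number of parameters of a convex model that fits every naming of $G$.

This number does not depend on the normalization (1).

**Proposition 1.** *Suppose that each pair $e$ has disjoint convex sets $Z_e^+,Z_e^-\subseteq\mathbb R^D$, and that $\bigcap_e Z_e^{G^\pi(e)}\neq\emptyset$ for every $\pi$. Then $\mathsf{cp}(G)\le D$.*

For a sign matrix $H$, let $H_a$ be the set of columns in which row $a$ is positive.

**Definition 3.** A sign matrix $F$ is a *popularity relation* if the sets $F_a$ form a chain under inclusion. We write $\Delta(H)$ for the least number of entries of $H$ that must be changed to obtain a popularity relation.

These are the Ferrers relations of Riguet (1951). Equivalently, $F(a,b)$ is the sign of $f(a)+g(b)$ for real functions $f,g$ whose sums are nonzero. Equivalently again, $F$ contains no *switch*: a pair of rows and a pair of columns that, suitably ordered, carry the pattern $\left(\begin{smallmatrix}+&-\\-&+\end{smallmatrix}\right)$. Hence a matrix with $m$ entry-disjoint switches has $\Delta\ge m$.

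## 3 Lower Bounds on the Training Loss

**Theorem 1.** *There is a constant $C$ such that the following holds for every relation $G$ and every convex model with $D$ parameters. If $\Delta(G)\ge C(D+n)\log^{11}n$, then for all but a $1/n$ fraction of the permutations $\pi$,*
$$\inf_{z\in Z}L_{G^\pi}(z)\ \ge\ \frac{\Delta(G)}{C\log^5 n}.$$

Informally, the best popularity relation errs on $\Delta(G)$ pairs. Up to logarithmic factors, a convex model cannot bring its loss below this number until it has enough parameters to list those pairs. The bound holds at every feasible point, so regularizers and solvers do not affect it. It also applies to randomized models, by fixing their seed.

The proof passes through the following structure.

**Definition 4.** A *$K$-balanced system* for $G$ consists of *blocks* $Q_j=A_j\times B_j$, where $A_1,B_1,A_2,B_2,\dots$ are nonempty and pairwise disjoint sets of individuals, together with numbers $M_j$ and weights $\mu_e\in[1,M_j]$ for $e\in Q_j$. Along every line of every block,

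i) the numbers $\mu_eG(e)$ sum to zero, and

ii) the numbers $\mu_e$ have mean at most $K$.

We put $E=\bigcup_jQ_j$, and $M_e=M_j$ and $\omega_e=\mu_e/M_e$ for $e\in Q_j$. The *volume* of the system is $V=\sum_{e\in E}1/M_e$. The group $\Gamma$ consists of the permutations that preserve each $A_j$ and each $B_j$ and fix all other individuals.

**Proposition 2.** *If $\Delta(G)\ge Cn\log n$, then $G$ has a $K$-balanced system with $K\le C\log^3n$ and $V\ge c\,\Delta(G)/\log^5n$.*

**Proposition 3.** *There is a constant $c_0>0$ with the following property. Fix a $K$-balanced system for $G$, a convex model with $D$ parameters, and points $z_\tau\in Z$ for $\tau\in\Gamma$. Let $0<\eta\le\frac12$ and $\rho=c_0\eta^2/(K\log^3n)$. Then there is a set $E_0\subseteq E$ with $\sum_{e\in E_0}1/M_e\le (D+1)/\rho$ such that, for all but a $1/n$ fraction of $\tau\in\Gamma$,*
$$\sum_{e\in E}\omega_{\tau e}\,\ell_e^{G(\tau e)}(z_\tau)\ \ge\ \Big(\frac12-\eta\Big)\sum_{e\in E\setminus E_0}\omega_{\tau e}. \tag{2}$$

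*Sketch.* For Proposition 2, we find many disjoint switches that are spread evenly over their rows and columns. We cut the matrix into blocks that these switches connect well, and obtain $\mu$ as a circulation. For Proposition 3, we bound the losses from below by affine functions. After a rescaling, the randomly permuted vector $\mu G$ has a projection onto their span that is small in *every* coordinate. Subtracting this projection changes no sign, and so yields a dual certificate. Theorem 1 follows with $\eta=\frac14$. ∎

For regular relations, we obtain the asymptotically sharp constant. Let $A,B$ be disjoint sets of individuals. Call $G\subseteq A\times B$ *regular* if all members of $A$ have the same degree, all members of $B$ have the same degree, and $0<|G|\le|A||B|/2$. Corrupting the head or tail of a random fact, uniformly among the non-facts in $A\times B$, gives the expected objective
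$$\mathsf{NS}_\pi(z)=\operatorname*{mean}_{e:\ \pi e\in G}\ell^+_e(z)\ +\operatorname*{mean}_{e:\ \pi e\in (A\times B)\setminus G}\ell^-_e(z).$$
The constant model $\ell^\pm_e=\frac12$ attains the value $1$.

**Theorem 2.** *For every regular $G$, every convex model with $D$ parameters, and a uniformly random $\pi$,*
$$\mathbb E_\pi\inf_{z\in Z}\mathsf{NS}_\pi(z)\ \ge\ 1-C\,\big(D/|G|\big)^{1/3}\log n .$$

## 4 The Number of Parameters

**Theorem 3.** *Every relation $G$ satisfies*
$$\frac{\Delta(G)}{C\log^{11}n}-n\ \le\ \mathsf{cp}(G)\ \le\ \min\Big\{2|G|+1,\ \ 2n\big(4\lceil\sqrt{\Delta(G)}\,\rceil+1\big)\Big\}.$$

**Corollary 1.**

i) *If all in-degrees and out-degrees of $G$ are at most $\sqrt{|G|}/2$, then $\mathsf{cp}(G)+n=\tilde\Theta(|G|+n)$.*

ii) *For any sequence of relations $G_n$ on $n$ individuals, $\mathsf{cp}(G_n)\le n^{2-\Omega(1)}$ if and only if $\Delta(G_n)\le n^{2-\Omega(1)}$.*

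iii) *For every $G$, $\ n+\min_H\big(\mathsf{cp}(H)+|G\triangle H|\big)=\tilde\Theta(n+\Delta(G))$.*

Item iii) concerns describing $G$ by a convex model together with a list of exceptions that does not depend on the naming. Popularity scores and their exceptions are a nearly shortest such description.

**Comparison with Boxes.** Let $G$ be an equivalence relation with classes of size $k\le n/4$, such as working for the same employer. Take as $\mathsf{pos}(a)$ the number of the class of $a$, and let $\mathsf{bump}(a)=-\mathsf{pos}(a)$. With head and tail box $[-\frac12,\frac12]$, this is an exact BoxE embedding in dimension one. By item i), a convex model that fits all namings needs $k/\mathrm{polylog}(n)-1$ parameters per individual. The positive constraints of this box embedding are linear, so convexity of the negative constraints is what causes the gap.

**Role Disjointness.** The OWL 2 QL profile allows axioms $R\sqsubseteq\neg S$, which the language of BoxLitE omits. Let $\mathcal K_G$ be the satisfiable KB with this single axiom, the assertions $R(e)$ for $e\in G$, and the assertions $S(e)$ for $e\notin G$.

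**Corollary 2.** *Consider an embedding method with $D$ parameters in which the feasible points satisfying any given role assertion form a convex set, and no feasible point satisfies both $R(e)$ and $S(e)$. If it has a model of $\mathcal K_{G^\pi}$ for every $\pi$, then $D\ge\mathsf{cp}(G)$.*

**Link Prediction.** Suppose a predictor maps its training data to a point of $\mathbb R^D$, and labels each pair $e$ according to which of two fixed disjoint convex sets $Z_e^+,Z_e^-$ contains that point. We say that it *ignores names* if renaming the training data renames the predicted relation in the same way.

**Corollary 3.** *If such a predictor ignores names, then for all training data and every ground truth $G$ it errs on at least $\Delta(G)-C(D+n)\log^{11}n$ pairs.*

## 5 Discussion on Convexity in KB Embeddings

**Ways around the bounds.** A convex method can avoid our lower bounds by using about as many parameters as facts, or by using features computed from the data. It can also omit negative role losses, as BoxLitE does. Losses that couple several assertions, such as pairwise ranking or softmax losses, fall outside Definition 1.

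**Loss and accuracy.** Theorems 1 and 2 bound the convex loss over all negatives, as arises when negatives are resampled during training. They do not bound the loss on one fixed sample of negatives. They also do not bound the number of misclassified pairs or ranking metrics, since a few pairs may carry much of the loss. Corollary 3 does count errors, under its additional assumption.

**Constants.** The results are asymptotic, and we have not optimized the powers of $\log n$. They make no numerical prediction for small benchmarks.

## 6 Conclusion and Future Work

With fixed losses on single assertions, convex negative sampling for roles can save a polynomial factor over $n^2$ parameters exactly for the relations that are polynomially close to popularity relations. For relations without very large degrees, it needs nearly one parameter per fact. Two questions remain. The first is to determine $\mathsf{cp}(G)$ for all relations, where Theorem 3 leaves the range between about $\Delta(G)$ and $n\sqrt{\Delta(G)}$. The second is whether Theorem 1 extends to convex ranking losses.

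## A Proofs for Section 2

**Proof of Proposition 1.** Pick a point $z_\pi$ in each intersection. For a pair $e$, the convex hulls of $\{z_\pi: G^\pi(e)=+1\}$ and $\{z_\pi:G^\pi(e)=-1\}$ are disjoint polytopes, one of them possibly empty. Hence some affine function $x_e$ is at least $\frac12$ on the first and at most $-\frac12$ on the second. The hinge losses of these functions fit all namings. ∎

## B Proofs for Section 3

### B.1 Constructing a Balanced System

The *digraph* of a sign matrix has the lines as its vertices. A positive entry is an arc from its row to its column, and a negative entry is an arc from its column to its row. A switch is then a directed 4-cycle, and condition i) of Definition 4 says that $\mu$ is a circulation on each block.

Such a digraph is known to have many arc-disjoint cycles when it is far from acyclic (Babu et al. 2020). We also need the cycles to be spread evenly. The first lemma uses pivoting, in the manner of Ailon, Charikar, and Newman (2008).

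For rows $a,a'$ of $H$, let
$$\mathsf{cf}_H(a,a')=\min\big(|H_a\setminus H_{a'}|,\ |H_{a'}\setminus H_a|\big).$$
This is the largest number of column-disjoint switches on these two rows. All matrices below have at most $n$ rows and at most $n$ columns.

**Lemma 1.** *Suppose the rows of $H$ have weights $y(a)\ge0$ with $\mathsf{cf}_H(a,a')\le y(a)+y(a')$ for all $a\ne a'$. Then $\Delta(H)\le C\log n\sum_ay(a)$.*

*Proof.* A matrix with at most one row needs no change. Suppose there are $r\ge2$ rows, of total weight $Y$, and sort them by $|H_a|$. At least $r/2$ rows have at most $3r/4$ rows on either side. Among these, choose a row $p$ of least weight, so that $y(p)\le 2Y/r$.

Replace each earlier set $H_a$ by $H_a\cap H_p$, and each later one by $H_a\cup H_p$. Because of the sorting, this changes exactly $\mathsf{cf}_H(a,p)$ entries of row $a$. The total cost is at most $Y+ry(p)\le3Y$.

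Now recurse on the earlier rows restricted to the columns in $H_p$, and on the later rows restricted to the other columns. Both are unchanged submatrices of $H$, so they satisfy the hypothesis. When both have become chains, all rows form a chain. Each level of the recursion costs at most $3Y$, and there are $O(\log n)$ levels. ∎

A family of switches is *row-paired* if any two of its members either have no common row, or have the same two rows and no common column. Such switches are entry-disjoint. *Column-paired* families are defined symmetrically.

A row-paired family of size $m$ can be *trimmed* to size at least $cm/\log n$ so that all rows still in use lie in equally many switches. To do so, group the row pairs by $i=\lfloor\log_2(\text{number of their switches})\rfloor$, take the group with the most switches, and keep $2^i$ switches for each of its pairs.

**Lemma 2.** *Let $k\in\{1,2,\dots\}\cup\{\infty\}$. Take a largest row-paired family in $H$ among those that use each column at most $k$ times, and let $m$ be its size. Let $H'$ result from deleting the columns used exactly $k$ times. Then at most $2m/k$ columns are deleted, and $\Delta(H')\le Cm\log n$.*

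*Proof.* The first claim holds because each switch has two columns. Let $y(a)$ count the switches through row $a$, so that $\sum_ay(a)=2m$. Given rows $a\neq a'$, remove all switches through either of them, and insert $\mathsf{cf}_{H'}(a,a')$ column-disjoint switches of $H'$ on these two rows. The new family is row-paired and uses each column at most $k$ times. By maximality, $\mathsf{cf}_{H'}(a,a')\le y(a)+y(a')$. Now apply Lemma 1. ∎

**Lemma 3.** *If $\Delta(G)\ge Cn\log n$, there are disjoint sets $A,B$ of individuals and $m\ge c\Delta(G)/\log^4n$ entry-disjoint switches in $A\times B$ with the following property. For some $1\le\Lambda\le C\log^2n$, each row lies in at most $\Lambda m/|A|$ of them, and each column in at most $\Lambda m/|B|$.*

*Proof.* Lemma 2 for the transpose of $G$, with $k=\infty$, gives a column-paired family of size $m_0\ge c\Delta(G)/\log n\ge2n$. At most $n$ of its switches contain a diagonal entry, and each of the others involves four distinct individuals. For a uniformly random set $A'\subseteq\mathsf{N_I}$, such a switch has its rows in $A'$ and its columns outside $A'$ with probability $1/16$. Fix a set $A'$ for which this holds for at least $m_0/32$ switches.

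Trim these switches. We obtain $m_1\ge c\Delta(G)/\log^2n$ switches in $A'\times B$, where $B$ is disjoint from $A'$ and each column in $B$ is used exactly $k=2m_1/|B|$ times.

Apply Lemma 2 with this $k$ to the submatrix on $A'\times B$. It gives a row-paired family of some size $m_2$. The deleted columns meet at most $2m_2$ of the previous $m_1$ switches. Hence
$$m_1-2m_2\le\Delta(H')\le Cm_2\log n.$$
Trimming the new family leaves $m\ge cm_1/\log^2n$ switches. Let $A$ be the set of their rows. Each row lies in $2m/|A|$ of them. Each column lies in at most $k=2m_1/|B|\le C(\log^2n)\,m/|B|$ of them. ∎

We use Hoffman's (1960) theorem: given bounds $l\le u$ on the arcs of a digraph, a circulation between them exists if and only if, for every vertex set $S$, the sum of $l$ over the arcs entering $S$ is at most the sum of $u$ over the arcs leaving $S$. The extremal choice of blocks below follows the usual way of extracting expanders (Komlós and Szemerédi 1996).

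**Proof of Proposition 2.** Take the switches of Lemma 3. For a block $Q\subseteq A\times B$, let $\nu(Q)$ be the number of them contained in $Q$. Put $\varepsilon=1/(2\log n)$. Consider families of blocks with $\nu(Q)>0$ that have pairwise disjoint row sets and pairwise disjoint column sets. Choose one that maximizes $\sum_Q\nu(Q)|Q|^{-\varepsilon}$. Comparison with the single block $A\times B$ gives
$$\sum_Q\nu(Q)\ge m\,n^{-2\varepsilon}\ge m/3 .$$

*The circulation.* Fix a block $Q$ of the family and put $M=|Q|/(\varepsilon\nu(Q))\ge1$. Let $S$ be a set of lines of $Q$. Let $Q'$ consist of the entries with both lines in $S$, let $Q''$ consist of those with neither line in $S$, and let $x$ be the number of remaining entries. Both $Q'$ and $Q''$ have at most $|Q|-x$ entries, and replacing $Q$ by them cannot increase the objective. Therefore
$$\nu(Q')+\nu(Q'')\le\nu(Q)\Big(1-\frac x{|Q|}\Big)^{\varepsilon}\le \nu(Q)\Big(1-\frac{\varepsilon x}{|Q|}\Big)=\nu(Q)-\frac xM .$$
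So at least $x/M$ of our switches in $Q$ have lines on both sides of $S$. Each is a directed cycle and thus has an arc leaving $S$. These arcs are distinct.

Give every arc of $Q$ the lower bound $1$. Give it the upper bound $M$ if it belongs to one of our switches in $Q$, and $1$ otherwise. The lower bounds entering $S$ sum to at most $x$, and the upper bounds leaving $S$ sum to at least $x$. Hoffman's theorem gives a circulation $\mu$ within these bounds.

*The means.* Discard each block $Q=A_Q\times B_Q$ with
$$\nu(Q)<\frac{m|A_Q|}{12|A|}\qquad\text{or}\qquad \nu(Q)<\frac{m|B_Q|}{12|B|}.$$
This loses at most $m/6$ switches, so at least $m/6$ remain. In a remaining block, a row has at most $2\Lambda m/|A|$ entries with $\mu_e>1$. The mean of $\mu$ along it is therefore at most
$$1+\frac{2\Lambda m}{|A|}\cdot\frac{M}{|B_Q|}=1+\frac{2\Lambda m|A_Q|}{\varepsilon|A|\nu(Q)}\le1+\frac{24\Lambda}{\varepsilon}\le C\log^3n .$$
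The same calculation applies to columns. Finally, the volume is $\sum_Q\varepsilon\nu(Q)\ge\varepsilon m/6\ge c\Delta(G)/\log^5n$. ∎

### B.2 From a Balanced System to a Dual Certificate

**Lemma 4.** *Given a convex model, a pair $e$ and finitely many points $z_t\in Z$, there is an affine function $x_e$ such that $\ell_e^\sigma(z_t)\ge\frac12-\sigma x_e(z_t)$ for all $t$ and both signs $\sigma$.*

*Proof.* These are finitely many linear inequalities in the coefficients of $x_e$. If they have no solution, Farkas' lemma gives $\lambda_t,\lambda'_t\ge0$ with $\sum_t\lambda_t(z_t,1)=\sum_t\lambda_t'(z_t,1)$ and
$$\sum_t\lambda_t\big(\ell^+_e(z_t)-\tfrac12\big)+\sum_t\lambda'_t\big(\ell^-_e(z_t)-\tfrac12\big)<0 .$$
The two families have the same positive sum, which we scale to $1$. At their common barycentre $\bar z\in Z$, convexity gives $\ell^+_e(\bar z)+\ell^-_e(\bar z)<1$. This contradicts (1). ∎

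The next lemma is a version for permutations of a standard bound on degenerate U-statistics (compare Giné, Latała, and Zinn 2000). We include a proof.

**Lemma 5.** *Let blocks $Q_j$, their union $E$ and the group $\Gamma$ be those of a balanced system. Let $\beta\le1\le K$. For each $(a,b)\in Q_j$, let $h_{ab}:Q_j\to[-\beta,\beta]$ have mean zero and mean square at most $v_{ab}$ along every line, where $\sum_{(a,b)\in E} v_{ab}\le K$. Then, for uniformly random $\tau\in\Gamma$, with probability at least $1-n^{-3}$,*
$$\Big|\sum_{(a,b)\in E}h_{ab}(\tau a,\tau b)\Big|\le C\big(\sqrt K\log^{3/2}n+\beta\log^2n\big).$$

*Proof.* Let $q=10\log n$. We use Bernstein's inequality in the following form. A sum of independent centred variables, bounded by $\gamma$ and of total variance at most $s^2$, exceeds $2s\sqrt q+2\gamma q$ in absolute value with probability at most $2n^{-10}$.

*Independent sampling.* First replace $\tau$ by a random map $\xi$ that sends each individual, independently, to a uniform member of its own set $A_j$ or $B_j$. Let $X=\sum h_{ab}(\xi a,\xi b)$. For $a,u\in A_j$, put
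$$g_a(u)=\sum_{b\in B_j}h_{ab}(u,\xi b).$$
By Bernstein's inequality, all $|g_a(u)|$ are at most $\gamma=2\sqrt{Kq}+2\beta q$, except with probability $2n^{-8}$.

Let $s^2=\sum_a\operatorname{mean}_ug_a(u)^2$. Thus $s$ is a Euclidean norm of the sum, over $b$, of the independent centred vectors $(a,u)\mapsto h_{ab}(u,\xi b)$, extended by zero outside the block of $b$. The vector for $b$ has squared norm at most $v_b=\sum_av_{ab}$. Hence $\mathbb Es\le\sqrt K$, and changing $\xi b$ changes $s$ by at most $2\sqrt{v_b}$. The bounded differences inequality gives $s\le s_0=\sqrt K+\sqrt{2Kq}$, except with probability $n^{-10}$.

Given the values of $\xi$ on the columns, $X=\sum_ag_a(\xi a)$ is a sum of independent centred variables of total variance $s^2$. A second use of Bernstein's inequality shows that $|X|\le T=2s_0\sqrt q+2\gamma q$, except with total probability $3n^{-8}$. Since $|X|\le n^2$ always,
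$$\mathbb E\max(0,|X|-T)\le3n^{-6}. \tag{3}$$

*Coupling.* Let $A$ be one of the sets $A_j,B_j$ and let $r=|A|$. Condition i) of Definition 4 forces $r\ge2$. For each value in $\xi(A)$, choose one preimage uniformly and let $\tau$ agree with $\xi$ there. Extend $\tau$ uniformly to a permutation of $A$.

The joint distribution of $(\xi,\tau)$ is invariant under permuting arguments and under permuting values. So $\tau$ is uniform. Given $\tau$, we have $\xi a=\tau a$ with probability $\mathbb E|\xi(A)|/r=1-(1-1/r)^r$, and otherwise $\xi a$ is uniform on the other $r-1$ values. For every $f$ with mean zero on $A$, it follows that
$$\mathbb E[f(\xi a)\mid\tau]=\theta_A\,f(\tau a),\qquad\theta_A=1-(1-1/r)^{r-1}\ge\tfrac12 .$$

Perform this coupling independently on all the sets. Apply (3) to the functions $h_{ab}/(4\theta_{A_j}\theta_{B_j})$, which also satisfy the hypotheses. For them, $\mathbb E[X\mid\tau]=\frac14\sum h_{ab}(\tau a,\tau b)$. By the inequalities of Jensen and Markov, this exceeds $T+1$ in absolute value with probability at most $3n^{-6}\le n^{-3}$. The number $4(T+1)$ has the claimed order. ∎

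We also need the following published result.

**Lemma 6** (Cohen et al. 2015, Theorem 2). *Let $\Phi$ be a real matrix with rows indexed by $E$ and with $d$ columns, and let $\alpha_e>0$ for $e\in E$. There are weights $w_e\in[0,1]$ with $\sum_{e:\,w_e\ne1}\alpha_e\le d$ such that the orthogonal projection $P$ onto the column space of $\operatorname{diag}(w)\Phi$ satisfies $P_{ee}\le\alpha_e$ for all $e$.*

Rescaling as a tool for sign-rank is due to Forster (2002). Bounding the largest coordinate of a projected random vector is an idea from $\ell_1$ row sampling (Talagrand 1990; Cohen and Peng 2015).

**Proof of Proposition 3.** Apply Lemma 4 to the points $z_\tau$, and write $x_e(z)=\langle\phi_e,(z,1)\rangle$. Let $\Phi$ have the rows $\phi_e/\sqrt{M_e}$ for $e\in E$. Apply Lemma 6 with $\alpha_e=\rho/M_e$, and put $E_0=\{e:w_e\ne1\}$. Then $\sum_{e\in E_0}1/M_e\le(D+1)/\rho$. Neither $E_0$ nor $P$ depends on $\tau$.

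For $\tau\in\Gamma$, define $t\in\mathbb R^E$ by
$$t_e=\mu_{\tau e}G(\tau e)/\sqrt{M_e}.$$

**Claim.** *With probability at least $1-1/n$, we have $|(Pt)_i|\le\eta|t_i|$ for all $i\in E$.*

Fix $i\in E$ and put $p_e=P_{ie}/\sqrt{\alpha_i}$. Since $P$ is an orthogonal projection,
$$\sum_ep_e^2=P_{ii}/\alpha_i\le1\qquad\text{and}\qquad |p_e|\le\sqrt{P_{ii}P_{ee}/\alpha_i}\le\sqrt{\rho/M_e}.$$
For $e,e'\in Q_j$, let $h_e(e')=p_e\mu_{e'}G(e')/\sqrt{M_j}$. Then $(Pt)_i=\sqrt{\alpha_i}\sum_eh_e(\tau e)$.

Each $h_e$ has mean zero along every line and is bounded by $\beta=\sqrt\rho$. Since $\mu_{e'}^2\le M_j\mu_{e'}$, its mean square along every line is at most $Kp_e^2$. Note that $K\ge1$. For $c_0\le1$, we also have $\beta\le1$ and $\beta\log^2n\le\sqrt K\log^{3/2}n$. By Lemma 5, except with probability $n^{-3}$,
$$\Big|\sum_eh_e(\tau e)\Big|\le 2C\sqrt K\log^{3/2}n\le\frac{\eta}{\sqrt\rho},$$
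provided that $c_0\le1/(4C^2)$. In that case $|(Pt)_i|\le\eta/\sqrt{M_i}\le\eta|t_i|$. A union bound over at most $n^2$ entries proves the claim.

Fix $\tau$ as in the claim. Then $(t-Pt)_e=\kappa_et_e$ with $\kappa_e\in[1-\eta,1+\eta]$. The vector $t-Pt$ is orthogonal to the column space of $\operatorname{diag}(w)\Phi$. Thus
$$\sum_{e\in E}\kappa_ew_e\,\omega_{\tau e}\,G(\tau e)\,x_e(z)=0\qquad\text{for all }z .$$
Using nonnegativity of the losses, then Lemma 4, and then this identity, we obtain
$$
\begin{aligned}
(1+\eta)\sum_e\omega_{\tau e}\ell_e^{G(\tau e)}(z_\tau)
&\ge\sum_e\kappa_ew_e\omega_{\tau e}\Big(\frac12-G(\tau e)x_e(z_\tau)\Big)\\
&=\frac12\sum_e\kappa_ew_e\omega_{\tau e}\ \ge\ \frac{1-\eta}2\sum_{e\notin E_0}\omega_{\tau e}.
\end{aligned}
$$
Since $(1-\eta)/(1+\eta)\ge1-2\eta$, this gives (2). ∎

### B.3 The Lower Bounds

A uniform permutation can be written as $\pi=\tau\pi_0$, with $\pi_0$ uniform and $\tau\in\Gamma$ uniform and independent of it. For fixed $\pi_0$, the losses of a model on $G^{\tau\pi_0}$ are the losses on $G^\tau$ of the reindexed convex model $e\mapsto\ell^\pm_{\pi_0^{-1}e}$. It therefore suffices to prove both theorems for uniform $\tau\in\Gamma$.

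**Proof of Theorem 1.** Take the system of Proposition 2 and $\eta=\frac14$, so that $\rho\ge c/\log^6n$. If the constant in the theorem is large enough, its hypothesis gives $(D+1)/\rho\le V/2$.

For each $\tau$, choose $z_\tau$ with $L_{G^\tau}(z_\tau)<V/8$ if such a point exists, and arbitrarily otherwise. Since $1/M_e\le\omega_{\tau e}\le1$, every $\tau$ that satisfies (2) has
$$L_{G^\tau}(z_\tau)\ge\frac14\Big(V-\frac{D+1}\rho\Big)\ge\frac V8 .$$
By the choice of $z_\tau$, every such $\tau$ has $\inf_zL_{G^\tau}(z)\ge V/8\ge c\Delta(G)/\log^5n$. ∎

**Proof of Theorem 2.** Let $m=|G|$, $\delta=m/(|A||B|)$ and $M=(1-\delta)/\delta\ge1$. Use the single block $A\times B$, with $\mu=M$ on facts and $\mu=1$ elsewhere. By regularity, this is a $2$-balanced system. The weights $\omega_e$ sum to $2m$, and the left side of (2) equals $m\cdot\mathsf{NS}_\tau(z_\tau)$.

Let $\eta=(D/m)^{1/3}\log n$, which is at least $1/n$. We may assume $\eta\le\frac12$, as the theorem is otherwise trivial for $C\ge2$. For any choice of the points $z_\tau$, we have $\mathbb E\,\omega_{\tau e}\le2/M$ and hence $\mathbb E\sum_{e\in E_0}\omega_{\tau e}\le2(D+1)/\rho$. Proposition 3 gives
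$$\mathbb E\,\mathsf{NS}_\tau(z_\tau)\ge(1-2\eta)\Big(1-\frac1n-\frac{D+1}{\rho m}\Big)\ge1-C\eta,$$
because $(D+1)/(\rho m)\le4\eta/c_0$. Now let the points $z_\tau$ approach the infima. ∎

## C Proofs for Section 4

**Proof of Theorem 3.** The lower bound follows from Theorem 1. For the upper bounds we use polynomials, following Alon, Frankl, and Rödl (1985). For a finite set $I$ of integers,
$$\psi_I(x)=\tfrac12-\prod_{i\in I}(x-i)^2$$
has degree $2|I|$, equals $\frac12$ on $I$, and is at most $-\frac12$ on all other integers.

For the first bound, give the pairs distinct integer labels. The parameters are the coefficients of a polynomial of degree at most $2|G|$, and the score of a pair is the value at its label. With hinge losses, the polynomials $\psi_I$ fit all relations with $|G|$ facts.

For the second bound, let $k=\lceil\sqrt{\Delta(G)}\rceil$. Use the scores $x_{ab}=p_a(b)-q_b(a)$, where the parameters are the coefficients of $2n$ polynomials $p_a,q_b$ of degree at most $4k$. We show that this model fits every $H$ with $\Delta(H)\le k^2$.

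The digraph of a popularity relation is acyclic, since its arcs decrease the potential that is $f(a)$ on rows and $-g(b)$ on columns. So the lines of $H$ have an order in which at most $k^2$ arcs point backwards. Consequently, every nonempty set of lines has a member with at most $2k$ incoming arcs from that set. This is clear if $k=0$ or if the set has at most $k$ members. Otherwise, one of its first $k$ members receives at most $k$ backward arcs, and it receives fewer than $k$ forward arcs.

Remove such lines one at a time. To the line removed at step $i$, assign the polynomial $-T^{2n+1-i}\psi_I$, where $I$ indexes its in-neighbours among the lines still present. For large $T$, the score $x_{ab}$ is dominated by whichever of its two lines was removed first. It then has the sign $H(a,b)$ and absolute value at least $\frac12$. ∎

**Proof of Corollary 1.** For i), let $k$ bound the degrees of $G$, and let $F$ be a popularity relation. Sort its lines so that $F$ is a Young diagram, and let $t$ be the side of its largest square. Then $t$ rows and $t$ columns cover $F$, so $|F\cap G|\le2tk$. The square shows that $|F\setminus G|\ge t^2-tk$. Hence
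$$|F\triangle G|\ge|G|-3tk+t^2\ge|G|-\tfrac94k^2 .$$
For $k\le\sqrt{|G|}/2$, this gives $\Delta(G)\ge\frac7{16}|G|$. Now apply Theorem 3.

Item ii) is immediate from Theorem 3. For iii), the lower bound follows from $\Delta(G)\le\Delta(H)+|G\triangle H|$ and Theorem 3 for $H$. For the upper bound, take as $H$ a nearest popularity relation, which has $\mathsf{cp}(H)\le2n$. ∎

**Proof of Corollary 2.** Apply Proposition 1, with $Z_e^+$ and $Z_e^-$ the sets of feasible points that satisfy $R(e)$ and $S(e)$, respectively. ∎

**Proof of Corollary 3.** Let $H$ be the predicted relation. Every naming of $H$ is predicted from the correspondingly renamed data, so $\mathsf{cp}(H)\le D$ by Proposition 1. Theorem 3 gives $\Delta(H)\le C(D+n)\log^{11}n$. Finally, $|G\triangle H|\ge\Delta(G)-\Delta(H)$. ∎
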